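# Packet-Level Delay Bounds Behind an Input Link: A Sharp Factor of e/(e−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive networks constrain the number of packets that a flow sends. For such flows, Mohammadpour, Stai and Le Boudec obtained a FIFO delay bound whose tightness proof lets packets arrive simultaneously. Packets that share an input link cannot do so, which is commonly accounted for by line shaping. We determine how far the combination of the two can be improved, assuming that the packet-level constraints hold at the entrance of the queue and that all links have the same rate.

We give a new bound that can be finite when all bounds based on per-flow bit-level arrival curves and line shaping are infinite. Consider rate-latency service and one input link with flow loads $u_i<1$. The infimum, over packet lengths, of the service rate needed for a finite delay is the fraction $1-\prod_i(1-u_i)$ of the line rate, instead of $\min(1,\sum_i u_i)$. With many flows of widely different packet lengths, the ratio of the two approaches $e/(e-1)$.

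No larger factor is possible, for any packet-level arrival curves, any number of input links and any service curve whose slope is at most the line rate. Specifically, if the best bit-level arrival curve is divided by $e/(e-1)+\varepsilon$, the resulting delay expression exceeds the true worst case by at most $2+2/\varepsilon$ packet transmission times.

## I. Introduction

IEEE Time-Sensitive Networking (TSN) and IETF Deterministic Networking (DetNet) offer guarantees on worst-case delay, usually computed with network calculus [2], [3]. Both describe a flow by a maximum packet length and a maximum number of packets per interval [4], [5]. Mohammadpour, Stai and Le Boudec [1] showed that converting this description into a bit-level arrival curve loses information. For a FIFO system with service rate $R$ and line rate $c$, their packet-level bound gains $(L^{\max}-L^{\min})(1/R-1/c)$, and they prove it tight in their model.

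That model does not include the links over which packets arrive. The usual way to include them is *line shaping*: the arrival curve of the flows on a link is capped by a line of slope $c$. In [1, Section II], line shaping is regarded as a separate, complementary improvement.

However, the two constraints interact. While a long packet occupies a link, a flow of short, frequent packets misses its turns, and its packet-level constraint forbids it to catch up. The flows may therefore be unable to sustain their rates together, even if these add up to less than $c$. Bit-level arrival curves miss this effect, because they are satisfied by fluid flows that run side by side. Thus, behind a link, packet-level information can reduce the long-term *rate* of the traffic.

We quantify this effect from both sides. Let $\eta=e/(e-1)\approx1.582$. Throughout, all links have rate $c$ and service curves are $c$-Lipschitz.

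- **A new bound.** For flows with packet-level token-bucket constraints, we give a bound that accounts for mutual blocking on a link, under an explicit load condition (Theorem 1). With one link and rate-latency service, it can reduce the required service rate by a factor arbitrarily close to $\eta$. At equal service rate and link load $u<1$, it can reduce a finite bound by a factor arbitrarily close to $1/(1-u)$ (Theorem 2).
- **The limit on rate.** Flows of loads $u_i<1$ on a link always require a service rate of at least $c\,(1-\prod_i(1-u_i))$ (Theorem 3). This is best possible for every vector of loads.
- **The limit on delay for one link.** For TSN/DetNet arrival curves and rate-latency service, neither $\eta$ nor $1/(1-u)$ can be exceeded. There is no additive error if the largest packet length is attained by a flow other than the flow of interest. Otherwise the error is at most one packet transmission time (Theorem 4).
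- **The limit on delay in general.** For arbitrary arrival and service curves and any number of links, the best bit-level arrival curve overestimates the traffic, as far as delay is concerned, by at most $\eta+\varepsilon$. The additive error is $2+2/\varepsilon$ packet transmission times, whatever the number of flows. For the explicit line-shaping formula, the sharp factor is $2$ (Theorem 5).

Section II reviews earlier work and Section III sets up the model. Section IV contains the new bound and the examples, and Section V the lower bounds. Section VI evaluates two cases with Ethernet packet lengths, and Section VII concludes. All proofs are in the appendices.

## II. Related Works

The classical delay bound is the horizontal deviation between an arrival curve and a service curve [2], [3]. It was improved in [6] by using the transmission rate, and in [1] by using packet-level arrival curves. More recently, Jiang gave a packet delay bound in terms of an arrival curve and a service curve [11], and superposition rules for TSN traffic specifications [12]. The aggregates in [12] have at least the sum of the rates of their flows. Packet curves [13] relate amounts of data to numbers of packets.

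Line shaping is applied to TSN in [7], [8], after the packet-level constraints have been converted to bits. It is also part of recent analyses of FIFO networks [9], [10]. These works use bit-level constraints on the flows and on the links. We therefore compare not only with the usual formula, but also with the smallest arrival curve that follows from these constraints.

Outside network calculus, the closest problem is pinwheel covering, introduced by Kawamura and Soejima [14]. It asks whether unit jobs with minimum separations can fill every time slot. A total load of one does not suffice, and the sharp threshold is about $1.264$ [15], [16]. Hence some loss is already known for equal lengths in slotted time. The induction in our Theorem 1, which cuts a schedule at the packets of one flow, resembles the argument used for the uncoverable instances of that problem.

The constant $1-1/e$ is known as an approximation guarantee for blocking bandits, again with unit slots [17]. The idea of giving each flow an independent random phase comes from the rounding of Kleinberg and Immorlica [18]. Here, packets have different lengths and cannot be interrupted, the arrival curves are arbitrary, and delay depends on finite windows as well as on long-term rates. To our knowledge, neither the examples nor the lower bounds below were known.

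## III. System Model and Prerequisites

### A. Flows and input links

There are $M$ flows. Packets of flow $i$ have positive lengths in $[L_i^{\min},L_i]$, and $L=\max_i L_i$. Our upper and lower bounds hold for all values of $L_i^{\min}$.

As in [1], flow $i$ has a packet-level arrival curve $\alpha_i$. It is integer-valued, non-decreasing, left-continuous and sub-additive, with $\alpha_i(0)=0$ and $\alpha_i^+(0)\ge1$, where $\alpha_i^+$ is the right limit. Times $a_1\le a_2\le\dots$ *conform* to $\alpha_i$ if

$$n-m+1\le\alpha_i^+(a_n-a_m)\qquad\text{for all } m\le n. \tag{1}$$

Equivalently, every interval $[s,s+x)$ contains at most $\alpha_i(x)$ of them. The packet rate and the load of flow $i$ are

$$\nu_i=\inf_{t>0}\frac{\alpha_i(t)}{t}=\lim_{t\to\infty}\frac{\alpha_i(t)}{t},\qquad u_i=\frac{\nu_iL_i}{c},$$

and $u=\sum_iu_i$. We call $\alpha_i$ *standard* if $\alpha_i^+(t)\le B_i+\nu_it$ with $B_i=\alpha_i^+(0)$. The following curves from [1] are standard:

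- sliding interval $(\tau,K)$, with $\alpha(t)=K\lceil t/\tau\rceil$ and $B=K$;
- fixed interval $(\tau,K)$, which we represent by its curve $K\lceil t/\tau\rceil+K$ for $t>0$, with $B=2K$;
- the packet-level token bucket with an integer burst.

The flows are partitioned into sets $I_1,\dots,I_J$, one per input link. A packet of length $l$ that arrives at time $A$ occupies its link during $[A-l/c,A]$. A finite set of packets is an *admissible trace* if the arrival times of each flow conform and if, on each link, the occupied intervals have disjoint interiors. Traces may be translated freely in time. The *idle time* of a trace on one link is the total length of the gaps between consecutive packets.

As in [1], the constraints hold at the entrance of the queue. This is the case if the sender enforces them on the wire, or if non-conforming packets are discarded at ingress. If the curves have instead been enlarged to cover the jitter of an upstream queue that passes all flows at full rate, our theorems remain valid, but there is no rate to be gained.

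### B. The FIFO system

The system is that of [1]. Packets are numbered in order of arrival, with ties broken arbitrarily. Packet $n$ has length $l_n$, arrives at $A_n$, starts transmission at $Q_n$ and leaves at $D_n=Q_n+l_n/c$. Let $\mathcal A(t)$ and $\mathcal D(t)$ be the numbers of bits that have arrived and have been transmitted before time $t$. The system offers a service curve $\beta$: for every $t$, there is $s\le t$ with $\mathcal D(t)\ge\mathcal A(s)+\beta(t-s)$.

We assume that $\beta$ is non-decreasing, unbounded and $c$-Lipschitz, with $\beta(0)=0$. Its upper pseudo-inverse $\beta^\uparrow(x)=\sup\{s:\beta(s)\le x\}$ then satisfies

$$\beta(\beta^\uparrow(x))=x,\qquad \beta^\uparrow(x+l)\ge\beta^\uparrow(x)+l/c\qquad(x,l\ge0). \tag{2}$$

A rate-latency curve is $\beta(t)=R[t-T]^+$ with $0<R\le c$, where $[x]^+=\max(x,0)$. For it, $\beta^\uparrow(x)=T+x/R$.

The *worst-case delay* $\Delta_f^*$ is the supremum of $D_n-A_n$ over packets of flow $f$, admissible traces, and executions that satisfy the service-curve property. No valid delay bound is smaller.

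### C. Existing bounds

A function $w$ is an *envelope* if, in every admissible trace, at most $w(t)$ bits arrive in any closed interval of length $t$. For any function $w$, let

$$H_f(w)=\sup_{t\ge0:\ w(t)\ge L_f}\big\{\beta^\uparrow(w(t)-L_f)-t\big\}+\frac{L_f}{c}.$$

**Lemma 1.** *(i) $\Delta_f^*$ is the supremum of*

$$\beta^\uparrow(l_1+\dots+l_{n-1})-(A_n-A_1)+l_n/c \tag{3}$$

*over admissible traces $1,\dots,n$ whose last packet belongs to $f$.*

*(ii) For every envelope $w$, we have $\Delta_f^*\le H_f(w)$.*

The lemma adapts the arguments of [1], [6], and Appendix B-A proves it for completeness. We apply it to three envelopes. With $\hat L_j=\max_{i\in I_j}L_i$, the first two are

$$w^{\rm pkt}=\sum_iL_i\alpha_i^+,\qquad w^{\rm LS}(t)=\sum_j\min\Big(\sum_{i\in I_j}L_i\alpha_i^+(t),\ ct+\hat L_j\Big).$$

The third, $w^{\rm bit}(t)$, is the supremum of $\sum_i\mu_i([0,t])$ over all non-negative measures $\mu_i$ on $\mathbb R$ such that, for all $i,j,s$ and $x\ge0$,

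$$\mu_i([s,s+x))\le L_i\alpha_i(x),\qquad\sum_{i\in I_j}\mu_i([s,s+x])\le cx+\hat L_j. \tag{4}$$

Every admissible trace gives such measures. Thus $w^{\rm bit}$ is the smallest envelope that follows from per-flow bit-level arrival curves and line shaping alone.

Denote the corresponding values of $H_f$ by $\Delta_f^{\rm pkt}$, $\Delta_f^{\rm LS}$ and $\Delta_f^{\rm bit}$. Then

$$\Delta_f^*\le\Delta_f^{\rm bit}\le\Delta_f^{\rm LS}\le\Delta_f^{\rm pkt}.$$

The last term is the bound of [1, Theorem 1], and all three bounds include its one-packet gain. We use the upper pseudo-inverse where [1] uses the lower one. This matters only at the levels where $\beta$ is flat: for instance, a lone packet can wait for the latency $T$.

One evaluation of $H_f$ is used repeatedly. Let $\beta$ be rate-latency and $w(t)=\min(ct+L,\sigma+\rho t)$, with $\sigma\ge L$, $0\le\rho\le R$ and $\rho<c$. The supremum is attained where the two lines cross. If they cross at height $x$, then

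$$H_f(w)=T+\frac Lc+(x-L_f)\Big(\frac1R-\frac1c\Big). \tag{5}$$

## IV. Delay Bounds for Flows That Share an Input Link

In this section, all flows use one input link. With several links, the envelopes of the individual links can be added.

**Theorem 1.** *Consider flows $1,\dots,M$ on one link, with $\alpha_i^+(t)\le B_i+\lambda_it$ for all $t\ge0$. Let $b_0=0$ and, for $i=1,\dots,M$,*

$$E_i=L_i+b_{i-1},\qquad v_i=\frac{\lambda_iE_i}{c},\qquad b_i=b_{i-1}+E_i\,\frac{B_i-v_i}{1-v_i}.$$

*Assume that every $v_i<1$, and let $\pi=\prod_i(1-v_i)$. Then:*

*(i) The function $\min\big(ct+L,\ \pi b_M+(1-\pi)(ct+L)\big)$ is an envelope.*

*(ii) If $\beta$ is rate-latency with $R\ge(1-\pi)c$, then for every flow $f$,*

$$\Delta_f^*\le T+\frac Lc+(b_M-L_f)\Big(\frac1R-\frac1c\Big).$$

The proof, in Appendix B-B, bounds the traffic of a trace in terms of its idle time, adding one flow at a time. The theorem holds for any numbering, but is intended for increasing packet lengths. Flows of similar lengths can first be merged by adding their parameters $B_i,\lambda_i$ and taking the largest length. The new envelope is not always below $w^{\rm LS}$, so one should use the minimum of the two.

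*Example.* Take two flows with sliding intervals $(\tau_1,1)$ and $(\tau_2,1)$. Then $b_2=2L_1+L_2$ and

$$1-\pi=u_1+u_2-u_1u_2+(1-u_1)\,u_2\,\frac{L_1}{L_2}.$$

When $L_1\ll L_2$, the product $u_1u_2$ is saved. It corresponds to the short packets that would have been sent during long ones.

The next theorem shows how large the improvement can be, even over $\Delta_f^{\rm bit}$.

**Theorem 2.** *Consider one input link and a rate-latency service curve.*

*(i) Fix loads $u_1,\dots,u_M\in(0,1)$ and positive integers $K_1,\dots,K_M$. Suppose that*

$$1-\prod_i(1-u_i)<\frac Rc<\min(1,u).$$

*There are lengths $L_i$ and intervals $\tau_i$ for which flows with sliding, or fixed, intervals $(\tau_i,K_i)$ have these loads and satisfy $\Delta_f^*<\infty=\Delta_f^{\rm bit}$ for every $f$.*

*(ii) Fix $u\in(0,1)$, $R\in[uc,c)$ and $\varepsilon>0$. There are two sliding-interval flows of total load $u$, with $L_1<L_2$, such that*

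$$\Big(\frac1{1-u}-\varepsilon\Big)\Delta_1^*\le\Delta_1^{\rm bit}<\infty.$$

Appendix B-C gives the constructions, in which the upper bounds on the worst-case delay come from Theorem 1.

For $M\ge2$ and $u_i=1/M$, the three existing bounds are infinite at every $R<c$. With suitable packet lengths, however, any given rate above $c/\eta_M$ suffices, where

$$\eta_M=\frac1{1-(1-1/M)^M},\qquad\eta_2=\frac43,\quad\eta_3=\frac{27}{19},\quad\eta_M\uparrow\eta.$$

## V. Limits on Further Improvements

A finer analysis might be expected to save still more. We now show that the factors of Section IV cannot be exceeded, beginning with the service rate.

**Theorem 3.** *Consider arbitrary packet-level arrival curves, any number of input links and a rate-latency service curve. If*

$$R<c\sum_j\Big(1-\prod_{i\in I_j}[1-u_i]^+\Big),$$

*then $\Delta_f^*=\infty$ for every flow $f$.*

The proof, in Appendix B-D, sends the flows with independent random phases and then removes the overlaps.

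By Theorem 2(i), the threshold for one link is the best that can be expressed in terms of the loads. Moreover, the arithmetic-geometric mean inequality and concavity give

$$1-\prod_{i=1}^M[1-u_i]^+\ge\frac{\min(1,u)}{\eta_M}.$$

Hence $\eta_M$ is exactly the supremum of the factor that can be saved on the service rate of $M$ flows on one link.

Theorem 3 concerns only finiteness. It leaves open whether a much slower server could still achieve the *value* of the line-shaping bound. The next theorem excludes this. We write $\Delta(R)$ to show the dependence on $R$, with $T$ fixed.

**Theorem 4.** *Consider one input link, standard arrival curves and rate-latency service. Assume that some flow other than $f$ has maximum packet length $L$. Then:*

*(i) For every $R\in(0,c]$, we have $\Delta_f^*(R)\le\Delta_f^{\rm LS}(R)\le\Delta_f^*(R/\eta)$.*

*(ii) If $u<1$ and $R\ge uc$, then $\Delta_f^{\rm LS}(R)\le\Delta_f^*(R)/(1-u)$.*

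*Neither $\eta$ nor $1/(1-u)$ can be replaced by a smaller number. Without the assumption on $L$, the upper bounds on $\Delta_f^{\rm LS}$ hold with $\Delta_f^*+L/c$ in place of $\Delta_f^*$.*

Appendix B-E derives this from Theorem 3 and from a single back-to-back burst.

Last, we remove the restrictions on the curves and on the number of links.

**Theorem 5.** *For every system of Section III and every flow $f$:*

*(i) For every $\varepsilon>0$,*

$$H_f\Big(\frac{w^{\rm bit}}{\eta+\varepsilon}\Big)-\Big(2+\frac2\varepsilon\Big)\frac Lc\ \le\ \Delta_f^*\ \le\ H_f(w^{\rm bit}).$$

*(ii) For the explicit line-shaping envelope,*

$$H_f\Big(\frac{w^{\rm LS}}2\Big)-\frac{3L}{2c}\ \le\ \Delta_f^*\ \le\ H_f(w^{\rm LS}).$$

*(iii) The lower bound in (i) fails with any divisor smaller than $\eta$, and that in (ii) fails with any divisor smaller than $2$. This remains so if the additive term is any fixed multiple of $L/c$.*

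The proof is given in Appendix B-F. For (i), we take an arbitrary bit-level behaviour, smooth it over $2/\varepsilon$ packet transmission times, and round it to conforming packets. Overlaps are then resolved by deleting packets and stretching time. Stretching makes the trace longer, but every added instant carries data at rate $c$, so by (2) it does not reduce the delay.

The two constants have different causes. The factor $2$ already appears with a single flow, because $w^{\rm LS}$ need not be sub-additive. The factor $\eta$ is what remains after all the bit-level information in (4) has been used.

## VI. Numerical Illustration

The extremal examples need a large ratio of packet lengths, but the effect is visible with Ethernet frames. Let $c=10$ Mb/s and $T=0$. Two sliding-interval flows share an input link. Flow 1, the flow of interest, sends one packet of at most 100 bytes per 125 µs. Flow 2 has packets of at most 1500 bytes.

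### A. Required service rate

Let flow 2 send one packet per 4 ms, so that $u_1=0.64$ and $u_2=0.3$. The existing bounds need $R\ge9.4$ Mb/s. In Theorem 1, $v_2=0.32$ and $b_2=1700$ bytes, so $R=7.552$ Mb/s suffices, a saving of almost 20%. By Theorem 3, no analysis can go below 7.48 Mb/s.

### B. Delay when all bounds are finite

Now let flow 2 send eight packets per 100 ms, so that $u=0.736$, and let $R=7.5$ Mb/s. Here $v_2=0.1024$. Theorem 1 improves on the line-shaping bound by 55%.

Table I gives the delays in both cases. The lower bound on $\Delta_1^{\rm bit}$ in case B is from (8), and the last row is from (9).

**Table I. Delay of flow 1, in ms.**

| | Case A, $R=8$ Mb/s | Case B, $R=7.5$ Mb/s |
|---|---|---|
| Bound of [1], $\Delta_1^{\rm pkt}$ | $\infty$ | 12.88 |
| With line shaping, $\Delta_1^{\rm LS}$ | $\infty$ | 11.01 |
| With the best bit-level envelope, $\Delta_1^{\rm bit}$ | $\infty$ | at least 8.86 |
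| Theorem 1 | 1.52 | 4.96 |
| Attained by an admissible trace | 1.50 | 4.40 |

## VII. Conclusion

When packet-level constraints hold at the end of a shared input link, they can lower the service rate needed for a finite delay, and not only the burst term. For links of equal rate and $c$-Lipschitz service curves, we showed that the gain over bit-level modelling can approach $e/(e-1)$ and, in the sense of Theorems 3 to 5, cannot exceed it. We have not determined the sharp factor when the ratio of packet lengths is bounded. We also do not know whether Theorem 5(i) holds with $\varepsilon=0$ and a fixed multiple of $L/c$.

## Appendix A. Technical Prerequisites

By (1), a conforming sequence still conforms if some times are deleted or if the gaps between consecutive times are increased. We use this fact throughout.

**Lemma 2 (spreading).** *Consider packets on one link with lengths $l_k$ and tentative arrival times $a_1\le\dots\le a_n$. Assume that the times of each flow conform, although packets may overlap. Then there is an admissible trace with the same packets and with idle time*

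$$\sum_{k=2}^n\,[a_k-a_{k-1}-l_k/c]^+. \tag{6}$$

*Proof.* Set $A_1=a_1$ and $A_k=A_{k-1}+\max(a_k-a_{k-1},\,l_k/c)$. No gap decreases and no packets overlap. The idle time before packet $k$ is the corresponding term of (6). ∎

**Lemma 3 (rounding).** *Let $z\ge L/c$. For each flow $i$ on one link, let $\varphi_i\ge0$ be an integrable function that vanishes outside $[0,z-L/c]$ and satisfies $\int_s^{s+x}\varphi_i\le L_i\alpha_i(x)$ for all $s$ and all $x>0$. Define*

$$q_i(s)=\frac1{L_i}\int_s^{s+L_i/c}\varphi_i,\qquad X=\int_{\mathbb R}\Big(1-\prod_i[1-q_i(s)]^+\Big)\,ds.$$

*Then the link has an admissible trace with at least $cX$ bits and idle time at most $z-X$.*

*Proof.* The function $\Phi_i(s)=L_i^{-1}\int_{-\infty}^s\varphi_i$ is continuous and non-decreasing. Draw independent variables $\theta_i$, uniform on $(0,1)$. For every integer $k\ge0$ with $k+\theta_i<\Phi_i(\infty)$, create a packet of flow $i$, of length $L_i$, with tentative arrival time

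$$a_{i,k}=\max\{s:\Phi_i(s)=k+\theta_i\}\in[0,z-L/c].$$

*These times conform.* For $m\le n$ and $\delta>0$, the maximality of $a_{i,n}$ gives

$$\alpha_i(a_{i,n}-a_{i,m}+\delta)\ge\Phi_i(a_{i,n}+\delta)-\Phi_i(a_{i,m})>n-m.$$

The left side is an integer, so it is at least $n-m+1$. Letting $\delta\downarrow0$ gives (1).

*They cover enough time.* Let $U$ be the union of all intervals $[a_{i,k}-L_i/c,\,a_{i,k}]$. It lies in $[-L/c,\,z-L/c]$, which has length $z$. Flow $i$ covers a point $s$ whenever some level $k+\theta_i$ lies in $[\Phi_i(s),\Phi_i(s+L_i/c))$. This event has probability $\min(1,q_i(s))$. By independence and Fubini's theorem, the measure $|U|$ has expectation at least $X$. Fix an outcome with $|U|\ge X$.

*Overlaps can be removed.* Delete, one at a time, any packet whose interval is contained in that of another remaining packet. This leaves $U$ unchanged, so the remaining packets have at least $c|U|$ bits. When they are sorted by right endpoint, their left endpoints are also increasing. The non-zero terms of (6) are therefore the lengths of the gaps of $U$, and their sum is at most $z-|U|$. Lemma 2 gives the required trace. If $U$ is empty, the empty trace suffices. ∎

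**Lemma 4 (assembling the links).** *Let $x_1,\dots,x_J\ge0$, with $x=\sum_jx_j\ge L_f$. Suppose that each link $j$ has an admissible trace with at least $x_j$ bits and idle time at most $z-x_j/c$. Then*

$$\Delta_f^*\ge\beta^\uparrow(x-L_f)-z.$$

*Proof.* Let $S_j\ge x_j$ be the number of bits on link $j$, and let $S=\sum_jS_j$. Translate each non-empty trace so that it ends at time $0$. The trace on link $j$ lasts at most

$$S_j/c+z-x_j/c\le z+(S-x)/c.$$

Delete the last packet of $f$, if there is one, and add a packet of $f$ of length $L_f$ that arrives at time $L_f/c$. The combined trace is admissible, and at least $S-L_f$ bits precede its last packet. By Lemma 1(i) and then (2),

$$\Delta_f^*\ge\beta^\uparrow(S-L_f)-z-\frac{S-x}c\ge\beta^\uparrow(x-L_f)-z.\qquad∎$$

## Appendix B. Proofs of the Main Results

### A. Proof of Lemma 1

(i) Write $S_{m,n}=l_m+\dots+l_n$, with empty sums equal to zero.

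Consider packet $n$ in any execution. The service-curve property at time $Q_n$ gives $s\le Q_n$ with

$$\mathcal A(s)+\beta(Q_n-s)\le S_{1,n-1}.$$

Thus packet $n$ is not counted in $\mathcal A(s)$, so $s\le A_n$. Let $m\le n$ be the first index with $A_m\ge s$. Then $\mathcal A(s)=S_{1,m-1}$, and hence $\beta(Q_n-A_m)\le S_{m,n-1}$. It follows that $Q_n\le A_m+\beta^\uparrow(S_{m,n-1})$. The delay of packet $n$ is therefore at most the value of (3) for the admissible trace $m,\dots,n$.

Conversely, given an admissible trace, set

$$Q_k=\max_{m\le k}\{A_m+\beta^\uparrow(S_{m,k-1})\}.$$

Then $Q_k\ge A_k$, and (2) gives $Q_{k+1}\ge Q_k+l_k/c$. This defines a FIFO execution in which the last packet has a delay of at least (3).

It remains to check the service-curve property at each time $t$. If all packets that arrived before $t$ have left by $t$, take $s=t$. Otherwise, let $k$ be the first packet with $D_k>t$, so that $A_k<t$. Let $m$ attain the maximum that defines $Q_k$. By the Lipschitz property and (2),

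$$\mathcal A(A_m)+\beta(t-A_m)\le S_{1,m-1}+S_{m,k-1}+c[t-Q_k]^+=\mathcal D(t).$$

(ii) Take a trace as in (3). Enlarge its last packet to length $L_f$, keeping the time at which it starts on its input link. The trace remains admissible. With $t=A_n-A_1+(L_f-l_n)/c$, we obtain $S_{1,n-1}+L_f\le w(t)$. Expression (3) equals $\beta^\uparrow(S_{1,n-1})-t+L_f/c$, which is at most $H_f(w)$. ∎

### B. Proof of Theorem 1

Let $\pi_i=\prod_{k\le i}(1-v_k)$, with $\pi_0=1$. We claim that every admissible trace of flows $1,\dots,i$ with $S$ bits and idle time $y$ satisfies

$$S\le b_i+(1/\pi_i-1)\,cy. \tag{7}$$

For $i=0$, the trace is empty. Assume the claim for $i-1$, put $g=1/\pi_{i-1}-1$, and let $n$ be the number of packets of flow $i$. If $n=0$, then (7) follows from $b_i\ge b_{i-1}$ and $\pi_i\le\pi_{i-1}$.

If $n\ge1$, the packets of flow $i$ cut the other packets into $n+1$ runs, some possibly empty. Each run is an admissible trace of flows $1,\dots,i-1$, and their idle times add up to at most $y$. Hence

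$$S\le nL_i+(n+1)b_{i-1}+gcy=b_{i-1}+nE_i+gcy.$$

Let $d$ be the time between the first and last arrivals of flow $i$. It is filled by $n-1$ packets of flow $i$, by the packets of the $n-1$ inner runs, and by idle time. Therefore

$$cd\le(n-1)E_i+(1+g)\,cy.$$

Conformity gives $n\le B_i+\lambda_id$, and so

$$n(1-v_i)\le B_i-v_i+\lambda_i(1+g)y.$$

Substituting into the bound on $S$ yields

$$S\le b_i+\Big(g+\frac{v_i(1+g)}{1-v_i}\Big)cy=b_i+(1/\pi_i-1)\,cy.$$

This proves (7).

Now consider the packets that arrive in a closed interval of length $t$. They form an admissible trace that occupies the link within an interval of length $t+L/c$. Thus $S+cy\le ct+L$, and in particular $S\le ct+L$. Multiplying (7) by $\pi=\pi_M$ gives

$$\pi S\le\pi b_M+(1-\pi)(ct+L-S),$$

which proves (i). Since every $B_i\ge1$, we have $b_M\ge L$. The two lines in (i) cross at height $b_M$, so (ii) follows from Lemma 1(ii) and (5). ∎

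### C. Proof of Theorem 2

(i) Let $L_i=\Lambda^i$ and $\tau_i=K_iL_i/(u_ic)$. Apply Theorem 1 with $\lambda_i=K_i/\tau_i$, and with $B_i=K_i$ for a sliding interval or $B_i=2K_i$ for a fixed one. Then $v_i=u_i(1+b_{i-1}/L_i)$. By induction on $i$, as $\Lambda\to\infty$,

$$\frac{b_{i-1}}{L_i}\to0,\qquad v_i\to u_i,\qquad\frac{b_i}{L_i}\to\frac{B_i-u_i}{1-u_i}.$$

For large $\Lambda$, all $v_i<1$ and $(1-\pi)c<R$. Hence $\Delta_f^*<\infty$.

On the other hand, measures of constant densities $u_ic\min(1,1/u)$ satisfy (4). Thus $w^{\rm bit}(t)\ge\min(1,u)\,ct$, and $\Delta_f^{\rm bit}=\infty$.

(ii) Write $u=u_1+u_2$, with $u_1>0$ and $0<u_2<1/2$. Flow 1 has $L_1=1$ and one packet per interval. Flow 2 has $L_2=\Lambda\ge1/u_1$ and $K$ packets per interval. Choose the intervals so that the loads are $u_1$ and $u_2$. Since $uc\le R$, the bound $\Delta_1^{\rm pkt}$ is finite, and so is $\Delta_1^{\rm bit}$.

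In Theorem 1, $v_1=u_1$ and $v_2=u_2(1+1/\Lambda)<1$. Because $(1-u_1)(1+1/\Lambda)\le1$, we have $1-\pi\le u\le R/c$. Therefore

$$\Delta_1^*\le T+\frac\Lambda c+(\Lambda+1)\frac{K-v_2}{1-v_2}\Big(\frac1R-\frac1c\Big).$$

Let $t_0=KL_2/((1-u_1)c)$. The measures with densities $u_1c$ and $(1-u_1)c$ on $[0,t_0]$ satisfy (4), since the second has total mass $KL_2$. Hence $w^{\rm bit}(t_0)\ge ct_0$, and

$$\Delta_1^{\rm bit}\ge T+\Big(\frac{KL_2}{1-u_1}-L_1\Big)\Big(\frac1R-\frac1c\Big). \tag{8}$$

As $R<c$, it follows that

$$\liminf_{K\to\infty}\frac{\Delta_1^{\rm bit}}{\Delta_1^*}\ge\frac{\Lambda(1-v_2)}{(\Lambda+1)(1-u_1)}.$$

The right side tends to $1/(1-u)$ as $\Lambda\to\infty$ and $u_2\to0$. ∎

### D. Proof of Theorem 3

Let $\rho$ be the right side of the inequality in the theorem. For $t>0$, let $\varphi_i=u_ic$ on $[0,t+L/c]$, and zero elsewhere. Since $\nu_ix\le\alpha_i(x)$, Lemma 3 applies on each link with $z=t+2L/c$.

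We have $q_i(s)=u_i$ for $s\in[0,t]$. The resulting quantities $X_j$ therefore satisfy $c\sum_jX_j\ge\rho t$. For large $t$, Lemma 4 with $x_j=cX_j$ gives

$$\Delta_f^*\ge T+\frac{\rho t-L_f}R-t-\frac{2L}c.$$

Since $\rho>R$, this tends to infinity with $t$. ∎

### E. Proof of Theorem 4

Let $\sigma=\sum_iB_iL_i$. Send $B_i$ maximum-length packets of each flow $i$ back to back, beginning with a packet of length $L$ and ending with a packet of $f$. This trace is admissible because $B_i=\alpha_i^+(0)$. By Lemma 1(i),

$$\Delta_f^*(R)\ge T+\frac Lc+(\sigma-L_f)\Big(\frac1R-\frac1c\Big). \tag{9}$$

Without the assumption on $L$, the first packet may be shorter, and (9) holds for $\Delta_f^*+L/c$. The rest of the proof is unchanged.

We have $w^{\rm LS}(t)\le\min(ct+L,\ \sigma+uct)$. For $u<1$, these lines cross at height $x=L+(\sigma-L)/(1-u)$, and $x-L_f\le(\sigma-L_f)/(1-u)$. If also $R\ge uc$, then (5) gives

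$$\Delta_f^{\rm LS}(R)\le T+\frac Lc+\frac{\sigma-L_f}{1-u}\Big(\frac1R-\frac1c\Big). \tag{10}$$

Comparing (9) with (10) proves (ii).

In (i), only the second inequality needs proof. If $R=c$, then $\Delta_f^{\rm LS}(R)\le T+L/c$, and (9) at rate $R/\eta$ suffices. Let $R<c$. We may assume that $\Delta_f^*(R/\eta)$ is finite. Put $\xi=1-R/(\eta c)$, so that $\xi>1/e$. By Theorem 3,

$$\xi\le\prod_i[1-u_i]^+\le e^{-u}.$$

Thus $u\le-\ln\xi<1$. By concavity, $u/\eta\le1-e^{-u}\le R/(\eta c)$, so $R\ge uc$ and (10) applies. Since $\xi\ln\xi\ge-1/e$,

$$(1-u)\,\xi\ge\xi+\xi\ln\xi\ge\xi-\frac1e=\frac1\eta\Big(1-\frac Rc\Big).$$

Multiplying by $\eta/((1-u)R)$ gives

$$\frac\eta R-\frac1c\ge\frac1{1-u}\Big(\frac1R-\frac1c\Big).$$

Hence the right side of (9) at rate $R/\eta$ is at least that of (10), which proves (i).

Theorem 2(ii) shows that $1/(1-u)$ is optimal. For $\eta$, let $1\le\gamma<\eta$. Choose $M$ with $\eta_M>\gamma$, and $R'$ with $c/\eta_M<R'<c/\gamma$. Theorem 2(i), with $u_i=1/M$, gives a system in which

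$$\Delta_1^*(R')<\infty\qquad\text{and}\qquad w^{\rm bit}(t)\ge ct. \tag{11}$$

Since $\gamma R'<c$, we have $\Delta_1^{\rm LS}(\gamma R')=\infty$. So (i) fails with $\gamma$ in place of $\eta$. ∎

### F. Proof of Theorem 5

The upper bounds follow from Lemma 1(ii).

(i) Define

$$\kappa=\frac{1+\varepsilon}{1-e^{-1-\varepsilon}}=1+\varepsilon+\frac{1+\varepsilon}{e^{1+\varepsilon}-1}.$$

The function $p/(e^p-1)$ is strictly decreasing, so $\kappa<\eta+\varepsilon$. By concavity,

$$1-e^{-p}\ge p/\kappa\qquad\text{for }0\le p\le1+\varepsilon. \tag{12}$$

Fix $t$ with $w^{\rm bit}(t)/(\eta+\varepsilon)\ge L_f$. Since $\kappa<\eta+\varepsilon$, there are measures $\mu_i$, supported in $[0,t]$ and satisfying (4), whose total mass is at least $\kappa\,w^{\rm bit}(t)/(\eta+\varepsilon)$. Set

$$d=\frac{2L}{c\varepsilon},\qquad\varphi_i(s)=\frac{\mu_i([s-d,s))}d,\qquad z=t+d+\frac Lc.$$

Each $\varphi_i$ vanishes outside $[0,t+d]$. By Fubini's theorem and (4),

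$$\int_s^{s+x}\varphi_i=\frac1d\int_0^d\mu_i([s-r,\,s+x-r))\,dr\le L_i\alpha_i(x).$$

Thus Lemma 3 applies on each link $j$, and gives a quantity $X_j$.

The functions $q_i$ of that lemma satisfy

$$\int_{\mathbb R}q_i=\frac{\mu_i(\mathbb R)}c,\qquad q_i(s)\le\frac{\mu_i([s-d,\ s+L/c])}{cd}.$$

The interval on the right is the same for all flows. By the link constraint in (4),

$$P_j(s):=\sum_{i\in I_j}q_i(s)\le\frac{cd+2L}{cd}=1+\varepsilon.$$

Using $[1-q]^+\le e^{-q}$ and (12), we obtain

$$X_j\ge\int_{\mathbb R}\big(1-e^{-P_j(s)}\big)\,ds\ge\frac1{\kappa c}\sum_{i\in I_j}\mu_i(\mathbb R).$$

Hence $c\sum_jX_j\ge w^{\rm bit}(t)/(\eta+\varepsilon)$. Lemma 4 with $x_j=cX_j$ gives

$$\Delta_f^*\ge\beta^\uparrow\Big(\frac{w^{\rm bit}(t)}{\eta+\varepsilon}-L_f\Big)-t-\Big(1+\frac2\varepsilon\Big)\frac Lc.$$

Taking the supremum over $t$ and using $L_f\le L$ proves (i).

(ii) Fix $t$ with $w^{\rm LS}(t)/2\ge L_f$. As in [1], give flow $i$ maximum-length packets at the greedy times

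$$a_{i,k}=\min\{s\ge0:\alpha_i^+(s)\ge k\},\qquad1\le k\le\alpha_i^+(t/2).$$

These times lie in $[0,t/2]$. Left-continuity and $\alpha_i(0)=0$ give $\alpha_i(a_{i,m})\le m-1$. For $m\le n$ and $\delta>0$, sub-additivity then gives

$$\alpha_i(a_{i,n}-a_{i,m}+\delta)\ge\alpha_i(a_{i,n}+\delta)-\alpha_i(a_{i,m})\ge n-m+1,$$

so the times conform.

Apply Lemma 2 on each link, keeping all packets. The idle time is at most $t/2$. Let $x_j$ be half the $j$-th term of $w^{\rm LS}(t)$. Since $\alpha_i^+(t)\le2\alpha_i^+(t/2)$, the trace on link $j$ has at least $x_j$ bits. With $z=t+L/(2c)$, we also have $t/2\le z-x_j/c$. Lemma 4 gives

$$\Delta_f^*\ge\beta^\uparrow\big(w^{\rm LS}(t)/2-L_f\big)-t-\frac L{2c}.$$

Taking the supremum over $t$ proves (ii).

(iii) Since $H_f$ is monotone, it suffices to consider divisors $\gamma\ge1$. For $\gamma<\eta$, use the system in (11) with service rate $R'<c/\gamma$. There, $H_1(w^{\rm bit}/\gamma)=\infty$, while $\Delta_1^*$ is finite.

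For $\gamma<2$, take a single flow with constant packet length $L$ and sliding interval $(\tau,K)$, where $\tau=2KL/c$. Let $\beta$ have slope $c$ on the first half of every interval $[m\tau,(m+1)\tau]$, and slope zero on the second half. Then

$$\beta^\uparrow(mKL+x)=m\tau+x/c\qquad\text{for }0\le x<KL.$$

Consider an admissible trace with $n$ packets, and write $n-1=mK+k$ with $0\le k<K$. Conformity gives $A_{mK+1}-A_1\ge m\tau$, and the remaining $k$ packets need a time of at least $kL/c$. Thus (3) is at most $L/c$, and $\Delta_1^*\le L/c$.

However, $w^{\rm LS}(\tau)=2KL$. For large $K$, evaluating $H_1$ at $t=\tau$ gives

$$H_1(w^{\rm LS}/\gamma)\ge\Big(\frac2\gamma-1\Big)\frac{KL}c,$$

which exceeds any fixed multiple of $L/c$ as $K\to\infty$. ∎
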